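\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,bm}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage{enumitem}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\f}{\varphi}
\newcommand{\To}{\Rightarrow}
\newcommand{\logic}[1]{\bm{\mathsf{#1}}}
\newcommand{\LL}{\logic{L}}
\newcommand{\Lc}{\logic{L}^{c}}
\newcommand{\CLc}{\logic{CL}^{c}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Hor}{\mathit{Hor}}
\newcommand{\Ver}{\mathit{Ver}}
\newcommand{\st}[1]{\mathsf{#1}}

\title{Common Belief among Relevant Reasoners:\\ Axiomatizability and $\Pi^1_1$-Completeness}
\author{Claude}
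\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sedl\'ar and Vigiani model agents who reason in a relevant modal logic while inhabiting a classical world, and they propose adding common belief to their framework. We show that, for two or more agents, the existence of an axiomatization turns on one principle: the distribution of belief over relevant implication. Let the agents' propositional logic be any of $\logic{B}$, $\logic{DW}$, $\logic{DJ}$, $\logic{TW}$, $\logic{T}$, $\logic{E}$ and $\logic{R}$, and let belief obey any combination of the modal axioms T, D, 4 and 5. Without distribution and necessitation, a fixed-point axiom and an induction rule give a complete system. With distribution, whether or not necessitation is added, validity is $\Pi^1_1$-complete, so there is no effective axiomatization. Over $\logic{DJ}$, $\logic{T}$, $\logic{E}$ and $\logic{R}$ this already happens in the ordinary relational semantics for relevant modal logic. Over the minimal logic $\logic{BM}$ it is caused by the classical world: the relevant logic with distribution and common belief is decidable, while its classical counterpart is $\Pi^1_1$-complete.
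\end{abstract}

\section{Introduction}

A group has \emph{common belief} in a proposition when everyone believes it, everyone believes that everyone believes it, and so on. In normal epistemic logic this infinitary notion is well behaved. It is axiomatized by a fixed-point axiom and an induction rule, and validity is decidable in exponential time \cite{HM}. However, normal epistemic logic treats agents as logically omniscient. It is natural to ask what happens to common belief when their reasoning is governed by a weaker logic.

Levesque \cite{Levesque} proposed to keep classical logic for the facts and to use First Degree Entailment for the agent. Sedl\'ar and Vigiani \cite{SV} extend this proposal to full relevant logic. To each relevant modal logic $\LL$ in a large family they assign a logic $\logic{CL}$, in which formulas are evaluated at classical possible worlds and beliefs are closed under the implications valid in $\LL$. They prove a uniform completeness theorem and list common belief among the topics left for future work. Their later papers add implicit belief and neighbourhood semantics \cite{SV23,SV24}.

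Without the classical layer, completeness theorems for common knowledge over relevant and other substructural logics have been obtained by Pun\v{c}och\'a\v{r}, Sedl\'ar and Tedder \cite{PS,PST}; see also \cite{TB} on relevant dynamic logic. Those theorems on common knowledge concern operators that distribute over conjunction. The relevant counterparts of the normal modal logics \cite{Fuhrmann} also contain the axiom
\[
\Box(p\to q)\to(\Box p\to\Box q). \tag{$\Box$K}
\]
In the terminology used in \cite{SV}, and credited there to Sequoiah-Grayson, agents of the first kind only \emph{aggregate} their beliefs, while agents obeying ($\Box$K) also \emph{combine} them. To our knowledge, the axiomatizability of common belief has not been settled for relevant agents of the second kind, nor for either kind in a classical world.

In this paper we settle both questions for a class of logics that we call \emph{standard} (Definition~\ref{def:standard}). It includes the usual modal extensions of $\logic{B}$, $\logic{DW}$, $\logic{DJ}$, $\logic{TW}$, $\logic{T}$, $\logic{E}$ and $\logic{R}$. For standard $\LL$ and at least two agents we prove the following. (i) If $\LL$ lacks ($\Box$K), then $\logic{CL}$ with common belief has a finite Hilbert-style axiomatization. (ii) If $\LL$ has ($\Box$K), then $\logic{CL}$ with common belief is $\Pi^1_1$-complete. (iii) If $\LL$ has both ($\Box$K) and conjunctive syllogism, then $\LL$ itself becomes $\Pi^1_1$-complete when common belief is added. This applies to the versions of $\logic{K}$, $\logic{S4}$, $\logic{KD45}$ and $\logic{S5}$ based on $\logic{T}$, $\logic{E}$ and $\logic{R}$. (iv) The weakest $\LL$ with ($\Box$K) is decidable even with common belief, so in that case the classical world is responsible for (ii). Thus weakening the agents' logic can turn a decidable theory of common belief into one that no effective proof system captures.

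Undecidability results for propositional relevant logics are due to Urquhart \cite{Urquhart} and, by means of tilings, to Knudstorp \cite{Knudstorp}. They concern recursively enumerable logics, and they rely on prefixing and suffixing. Our lower bounds also hold in the absence of these axioms, since our grid comes from reading ($\Box$K) as a commutation condition. The closest precedent for this is the work of Halpern and Vardi \cite{HV}, where common knowledge together with an interaction between knowledge and time leads to $\Pi^1_1$-completeness. In our setting there are no temporal operators and no Boolean negation within belief states. The second dimension is supplied by relevant implication.

Section~\ref{sec:prelim} fixes the framework. Section~\ref{sec:results} states the results and explains the mechanism behind them. The lower bounds are proved in Section~\ref{sec:domino} and the completeness theorem in Section~\ref{sec:ax}. Two proofs are deferred to the appendix.

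\section{Relevant modal logics with common belief}\label{sec:prelim}

We recall the definitions of \cite{SV}, which build on \cite{Fuhrmann}, and add common belief. Throughout the paper there is a fixed number $n\geq 2$ of agents, and $i$ ranges over $\{1,\dots,n\}$.

\begin{definition}
Formulas are built from a countably infinite set of variables using $\land,\lor,\to,\neg$, the belief operators $\Box_i$, the common belief operator $\Box_C$ and the auxiliary operator $\Box_L$. We put $\Box_E\f:=\bigwedge_i\Box_i\f$ and $\boxdot\f:=\f\land\Box_C\f$.
\end{definition}

\begin{definition}
A \emph{frame} is a tuple $(S,\leq,R,*,Q_1,\dots,Q_n,Q_L)$. Here $(S,\leq)$ is a poset and $*$ is an antitone map on $S$. The ternary relation $R$ and the binary relations $Q_i,Q_L$ are closed upwards in the last argument and downwards in the others. We write $Q$ for $\bigcup_iQ_i$, $Q^+$ for its transitive closure, $Q(X)$ for the image of a set $X$ under $Q$, and
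\[X\circ Y:=\{u\mid Rstu\text{ for some }s\in X,\ t\in Y\}.\]
States are identified with their singletons. A \emph{model} adds a valuation assigning an up-set to each variable. Conjunction and disjunction are evaluated pointwise, and
\begin{align*}
s\models\neg\f&\iff s^*\not\models\f, &
s\models\f\to\psi&\iff s\circ\sem\f\subseteq\sem\psi,
\end{align*}
where $\sem\f=\{s\mid s\models\f\}$. The operators $\Box_i$, $\Box_L$ and $\Box_C$ are the boxes of $Q_i$, $Q_L$ and $Q^+$, respectively.
\end{definition}

Every $\sem\f$ is an up-set. We write $X\models\f$ for $X\subseteq\sem\f$, and say that $s$ \emph{refutes} $\f$ if $s\not\models\f$.

\begin{definition}\label{def:L}
An \emph{$L$-frame} is a frame with an up-set $L$ such that, for all $s,t$,
\begin{equation}\label{eq:L}
s\in L\circ s\qquad\text{and}\qquad t\in L\circ s\To s\leq t.
\end{equation}
A formula $\f$ is \emph{valid} in a model on an $L$-frame if $L\models\f$.
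\end{definition}

By \eqref{eq:L}, $\f\to\psi$ is valid in such a model iff $\sem\f\subseteq\sem\psi$.

\begin{figure}[ht]
\centering\small
\begin{tabular}{lll}
&\textbf{Frame condition}&\textbf{Axiom or rule}\\\hline
(DN)&$s^{**}=s$&$p\leftrightarrow\neg\neg p$\\
(Cp)&$Rstu\To Rsu^*t^*$&$(p\to q)\to(\neg q\to\neg p)$\\
(WB)&$s\circ t\subseteq s\circ(s\circ t)$&$((p\to q)\land(q\to r))\to(p\to r)$\\
(X)&$s\in L\To s^*\leq s$&$p\lor\neg p$\\
(Rd)&$Rss^*s$&$(p\to\neg p)\to\neg p$\\
(B)&$(s\circ t)\circ u\subseteq s\circ(t\circ u)$&$(p\to q)\to((r\to p)\to(r\to q))$\\
(CB)&$(s\circ t)\circ u\subseteq t\circ(s\circ u)$&$(p\to q)\to((q\to r)\to(p\to r))$\\
(W)&$s\circ t\subseteq(s\circ t)\circ t$&$(p\to(p\to q))\to(p\to q)$\\
(C)&$(s\circ t)\circ u\subseteq(s\circ u)\circ t$&$(p\to(q\to r))\to(q\to(p\to r))$\\
(M)&$Rstu\To(s\leq u\text{ or }t\leq u)$&$p\to(p\to p)$\\
(ER)&$s\in s\circ L$&$\f\;/\;(\f\to\psi)\to\psi$\\\hline
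(Nec)&$Q_i(L)\subseteq L$&$\f\;/\;\Box_i\f$\\
($\Box$K)&$Q_i(s\circ t)\subseteq Q_i(s)\circ Q_i(t)$&$\Box_i(p\to q)\to(\Box_ip\to\Box_iq)$\\
($\Box$T)&$Q_iss$&$\Box_ip\to p$\\
($\Box$D)&$\exists x(Q_isx^*\ \&\ Q_is^*x)$&$\Box_i\neg p\to\neg\Box_ip$\\
($\Box$4)&$(Q_ist\ \&\ Q_itu)\To Q_isu$&$\Box_ip\to\Box_i\Box_ip$\\
($\Box$5)&$(Q_is^*u\ \&\ Q_ist)\To Q_it^*u$&$\neg\Box_ip\to\Box_i\neg\Box_ip$\\\hline
\end{tabular}
\caption{The propositional and modal conditions of \cite{SV}. A modal condition is imposed on all agents.}\label{fig}
\end{figure}

We use $\LL$ for a selection of conditions from Figure~\ref{fig}. An \emph{$\LL$-model} is a model on an $L$-frame satisfying them, and $\Lc$ is the set of formulas valid in all $\LL$-models. The superscript indicates the presence of common belief.

The empty selection gives $\logic{BM}$. Adding (DN) gives $\logic{B}$, and then adding (Cp) gives $\logic{DW}$. Further, $\logic{DJ}$ is $\logic{DW}$ with conjunctive syllogism (WB), $\logic{TW}$ is $\logic{DW}$ with (B) and (CB), and $\logic{RW}$ is $\logic{TW}$ with (C). The logic $\logic{T}$ is $\logic{TW}$ with (WB), (X), (Rd) and (W), and $\logic{E}$ and $\logic{R}$ successively add (ER) and (C). For a propositional base $\logic{PL}$, the selection $\logic{PL.C}$ has no modal conditions, $\logic{PL.R}$ has ($\Box$K), and $\logic{PL.K}$ has ($\Box$K) and (Nec).

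\begin{definition}
A frame is \emph{bounded} if it has a least state $0$ and a greatest state $1$ such that $0^*=1$, $1^*=0$, $R010$, $R1st$ implies $s=0$ or $t=1$, and each $P\in\{Q_1,\dots,Q_n,Q_L\}$ satisfies $P00$ and $P(1)\subseteq\{1\}$. A state $w$ of such a frame is a \emph{possible world} if $w^*=w$, $Rwww$, and
\[Rwst\To(s=0\text{ or }w\leq t)\text{ and }(t=1\text{ or }s\leq w).\]
A \emph{$\logic{CL}$-model} consists of a bounded frame, a set $W$ of possible worlds, and a valuation making all variables true at $1$ and false at $0$, such that setting $L:=Q_L(W)$ yields an $\LL$-model. A formula $\f$ is \emph{valid} in it if $W\models\f$. The set of formulas valid in all $\logic{CL}$-models is $\CLc$.
\end{definition}

In a $\logic{CL}$-model, $1$ satisfies every formula and $0$ satisfies none, and $\neg$ and $\to$ behave classically at possible worlds \cite[Lemma 4.2, Proposition 4.7]{SV}. Adding $\Box_C$ does not affect this, because $Q^+00$ and $Q^+(1)\subseteq\{1\}$.

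The next lemma allows us to ignore the bounds when constructing countermodels. Call a state $w$ of an $\LL$-model \emph{worldlike} if $w^*=w$, $Q_L(w)\subseteq L$, and $Rwst$ holds exactly when $s=t=w$.

\begin{lemma}\label{lem:world}
Let $M$ be an $\LL$-model.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\f$ is not valid in $M$, then $\Box_L\f\notin\CLc$.
\item If a worldlike state of $M$ refutes $\f$, then $\f\notin\CLc$.
\end{enumerate}
\end{lemma}
\begin{proof}
This follows from a construction in \cite{SV}; the details are in the appendix.
\end{proof}

\section{Aggregating and combining beliefs}\label{sec:results}

\begin{definition}\label{def:standard}
A selection $\LL$ is \emph{standard} if it omits (M) and
\begin{enumerate}[label=(\roman*)]
\item it contains (WB) if it contains any of (W), (ER), (C);
\item it contains (DN) if it contains any of (Rd), ($\Box$D), ($\Box$5);
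\item it contains ($\Box$K) if it contains (Nec).
\end{enumerate}
\end{definition}

These clauses reflect the order in which the conditions are customarily added. If $\logic{PL}$ is one of $\logic{B}$, $\logic{DW}$, $\logic{DJ}$, $\logic{TW}$, $\logic{T}$, $\logic{E}$, $\logic{R}$, then $\logic{PL.C}$, $\logic{PL.R}$ and $\logic{PL.K}$ are standard, and so are their extensions by any of ($\Box$T), ($\Box$D), ($\Box$4), ($\Box$5). The selections $\logic{BM.C}$, $\logic{BM.R}$ and $\logic{BM.K}$ are standard too.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\LL$ be standard. If $\LL$ omits \textup{($\Box$K)}, then $\CLc$ is axiomatized by the finite system of Definition~\ref{def:system}. If $\LL$ contains \textup{($\Box$K)}, then $\CLc$ is $\Pi^1_1$-complete.
\end{theorem}

In the second case $\CLc$ is not recursively enumerable. Hence it cannot be effectively axiomatized even with the help of further auxiliary operators. The first half of the dichotomy follows from Theorem~\ref{thm:complete}. The second follows from cases (a) and (b) of the next theorem, whose case (c) also covers $\logic{RW.R}$ and $\logic{RW.K}$.

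\begin{theorem}\label{thm:hard}
Let $\LL$ contain \textup{($\Box$K)} and omit \textup{(M)}. Then $\CLc$ is $\Pi^1_1$-complete in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\LL$ contains \textup{(WB)};
\item $\LL$ contains none of \textup{(WB), (W), (ER), (C)};
\item $\LL$ contains \textup{(DN), (Cp)} and \textup{(C)}, and omits \textup{($\Box$5)}.
\end{enumerate}
In case \textup{(a)}, $\Lc$ is $\Pi^1_1$-complete as well. In cases \textup{(b)} and \textup{(c)}, the lower bound holds for formulas without $\Box_L$.
\end{theorem}

Case (b) includes the selection consisting of ($\Box$K) alone. There the relevant logic by itself is harmless.

\begin{proposition}\label{prop:dec}
$\logic{BM.R}^c$ has the finite model property and is decidable.
\end{proposition}
\begin{proof}
The proof is given in the appendix.
\end{proof}

The following observation explains what a possible world adds. Call a set $X$ of states \emph{closed} if $Q(X)\subseteq X$. All sets of the form $Q^+(s)$ or $\sem{\boxdot\f}$ are closed.

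\begin{lemma}\label{lem:closed}
Assume \textup{($\Box$K)}. If $X$ and $Y$ are closed, then so is $X\circ Y$. If $Rwww$, then $Q^+(w)\subseteq Q^+(w)\circ Q^+(w)$.
\end{lemma}
\begin{proof}
By ($\Box$K), $Q(X\circ Y)\subseteq Q(X)\circ Q(Y)$ for all $X,Y$, which gives the first claim. Iteration gives $Q^+(X\circ Y)\subseteq Q^+(X)\circ Q^+(Y)$. For the second claim take $X=Y=\{w\}$.
\end{proof}

So every state $u_0$ reachable from a possible world lies in $z_0\circ u_1$ for some reachable $z_0$ and $u_1$. In turn $u_1\in z_1\circ u_2$, and so on. This gives an infinite sequence along which all commonly believed implications apply. By ($\Box$K), a $Q$-path starting at $u_j$ can be copied to one starting at $u_{j+1}$. The copies form a grid, and refutations of common belief impose eventualities on it. In stronger logics the sequence may be constant, since $Ruuu$ may hold everywhere. We will then obtain a suitable sequence from (WB), (B), (CB) or definable fusion.

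\section{Recurring dominoes in relevant models}\label{sec:domino}

\begin{definition}
A \emph{domino system} $\mathcal D$ consists of a finite non-empty set $D$, relations $\Hor,\Ver\subseteq D^2$, a set $D_0\subseteq D$ and a map $\lambda:D\to\mathbb Z_3$. We require that $\Hor(a,b)$ implies $\lambda(b)=\lambda(a)$ and that $\Ver(a,b)$ implies $\lambda(b)=\lambda(a)+1$. A \emph{clash} is a pair $(a,b)\notin\Ver$ with $\lambda(b)=\lambda(a)+1$. A \emph{solution} is a map $\tau:\N^2\to D$ such that
\[\Hor(\tau(k,m),\tau(k+1,m))\quad\text{and}\quad\Ver(\tau(k,m),\tau(k,m+1))\]
for all $k,m$, and $\tau(k,0)\in D_0$ for infinitely many $k$.
\end{definition}

Without the map $\lambda$, the existence of a solution is Harel's recurring domino problem, which is $\Sigma^1_1$-complete \cite{Harel85,Harel86}. Requiring $\lambda$ makes no difference. Replace $D$ and $D_0$ by $D\times\mathbb Z_3$ and $D_0\times\mathbb Z_3$, let $\lambda$ be the second coordinate, and let horizontal steps preserve it and vertical steps increase it by one.

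Fix $\mathcal D$. We use variables $c,d,e,o,r$ and $p_a,q_a$ for $a\in D$. An empty conjunction is read as $d$. The variables $d$ and $e$ are guards. The others encode information by being \emph{refuted}: $p_a$ encodes the current tile, $q_a$ the previous tile, $o$ the bottom row, $c$ a countdown, and $r$ a recurrence.

\begin{definition}
The \emph{step pairs} $(\f,\psi)$ are
\begin{align}
&\Big(q_a\lor\bigwedge_{\Hor(a,b)}p_b\lor\Box_E\bigwedge_{\Ver(a,b)}p_b,\quad p_a\Big)\qquad(a\in D),\tag{S1}\\
&(o\lor\Box_Cc,\quad o),\tag{S2}\\
&(c\land r,\quad\Box_Ec).\tag{S3}
\end{align}
Let $\delta$ be the conjunction of the formulas $(d\land\f)\to\psi$ for all step pairs $(\f,\psi)$. Put
\begin{align*}
\chi&:=d\land(o\lor c)\land\bigwedge_{a\notin D_0}(o\lor p_a\lor\boxdot r)\land\bigwedge_{(a,b)\text{ a clash}}(q_a\lor\Box_Ep_b),\\
\alpha&:=o\lor\bigwedge_{a\in D}p_a,\qquad
\beta:=\boxdot e\to\alpha,\qquad
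\gamma:=\delta\land(\boxdot e\to\chi).
\end{align*}
\end{definition}

We first extract solutions from models. No propositional frame condition is needed for this.

\begin{lemma}[Extraction Lemma]\label{lem:extract}
Suppose that a model satisfying \textup{($\Box$K)} has closed sets $Z$ and $X$ such that $X\subseteq Z\circ X$, $Z\models\delta$, $X\models\chi$ and $X\not\models\alpha$. Then $\mathcal D$ has a solution.
\end{lemma}
\begin{proof}
For $u,u'\in X$ write $u\lhd u'$ if $u\in Z\circ u'$. This relation has three properties.
\begin{enumerate}[label=(\arabic*)]
\item Every $u\in X$ has some $u'$ with $u\lhd u'$.
\item If $u\lhd u'$ and $Quv$, then $Qu'v'$ and $v\lhd v'$ for some $v'$.
\item If $u\lhd u'$, $(\f,\psi)$ is a step pair and $u$ refutes $\psi$, then $u'$ refutes $\f$.
\end{enumerate}
Property (1) restates $X\subseteq Z\circ X$. Property (2) holds because $X$ is closed and $Q(Z\circ u')\subseteq Z\circ Q(u')$. Property (3) holds because $Z\models\delta$ and $u'\models d$. By (2), if $u\lhd u'$, then every finite $Q$-path from $u$ has a \emph{copy}: a $Q$-path from $u'$ to which it is pointwise related by $\lhd$.

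Choose $u_0\in X$ refuting $\alpha$, and a sequence $u_0\lhd u_1\lhd u_2\lhd\cdots$.

\emph{The tiling.} By induction on $j$ we define a $Q$-path $u_j=x_{j,0},\dots,x_{j,j}$ and tiles $a_{j,m}$ for $m\leq j$, such that $x_{j,m}$ refutes $p_{a_{j,m}}$. A suitable $a_{0,0}$ exists since $u_0$ refutes $\alpha$. Given the $j$th path, let $x_{j+1,0},\dots,x_{j+1,j}$ be a copy of it starting at $u_{j+1}$. Apply (3) to (S1). For each $m\leq j$, the state $x_{j+1,m}$ refutes $q_{a_{j,m}}$, and it refutes $p_b$ for some $b$ with $\Hor(a_{j,m},b)$. Let $a_{j+1,m}$ be such a $b$. Moreover, $x_{j+1,j}$ has a $Q$-successor refuting $p_b$ for some $b$ with $\Ver(a_{j,j},b)$. Take this successor and this tile as $x_{j+1,j+1}$ and $a_{j+1,j+1}$.

By construction $\lambda(a_{j,m})=\lambda(a_{0,0})+m$. For $m\leq j$, the state $x_{j+1,m}$ refutes $q_{a_{j,m}}\lor\Box_Ep_{a_{j+1,m+1}}$. Since it satisfies $\chi$, the pair $(a_{j,m},a_{j+1,m+1})$ is not a clash, and so it belongs to $\Ver$. Hence $\tau(k,m):=a_{k+m,m}$ meets both matching conditions.

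\emph{Recurrence.} The state $u_0$ refutes $o$. By (S2), every $u_j$ refutes $o$, and $u_j$ refutes $\Box_Cc$ when $j\geq1$. By $\chi$, every $u_j$ satisfies $c$. We claim that if a $Q$-path of length $\ell$ leads from $u_j$ to a state refuting $c$, then $u_k$ refutes $\boxdot r$ for some $k>j$.

We use induction on $\ell$, for all $j$ at once. The case $\ell=0$ cannot occur. If $\ell>0$, the penultimate state of the path refutes $\Box_Ec$. Copy the path up to that state, obtaining a path of length $\ell-1$ from $u_{j+1}$. By (S3), its last state refutes $r$ or $c$. In the first case take $k=j+1$, and in the second apply the induction hypothesis.

It follows that infinitely many $u_k$ refute $\boxdot r$. Each of them also refutes $o$ and $p_{a_{k,0}}$, so $\chi$ gives $\tau(k,0)=a_{k,0}\in D_0$.
\end{proof}

\begin{lemma}\label{lem:extract2}
Suppose that a model satisfying \textup{($\Box$K)} has a closed set $Z$ such that $Z\models\gamma$, $Z\not\models\beta$, and $Z\circ Y\subseteq Z\circ(Z\circ Y)$ for all $Y$. Then $\mathcal D$ has a solution.
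\end{lemma}
\begin{proof}
The set $X:=Z\circ\sem{\boxdot e}$ is closed by Lemma~\ref{lem:closed}. The hypotheses give $X\subseteq Z\circ X$, $X\models\chi$ and $X\not\models\alpha$. Apply Lemma~\ref{lem:extract}.
\end{proof}

We now turn solutions into models. Let $\tau$ be a solution. On $\N$, let $\sim_1$ be the equivalence relation with classes $\{0,1\},\{2,3\},\dots$, and for $i\geq2$ let $\sim_i$ have classes $\{0\},\{1,2\},\{3,4\},\dots$. The \emph{grid} is $G=\N^2$, where $Q_i$ relates $(j,m)$ to $(j,m')$ iff $m\sim_im'$. Thus $Q$ relates $(j,m)$ to the states $(j,m')$ with $|m-m'|\leq1$.

Let $\Delta(j)$ be the least $k\geq1$ with $\tau(j+k,0)\in D_0$. On $G$, make $d$ true and $e$ false everywhere, and let $(j,m)$ refute
\begin{align*}
p_a&\ \text{ iff }\ m\leq j\text{ and }a=\tau(j-m,m), & o&\ \text{ iff }\ m=0,\\
q_a&\ \text{ iff }\ m<j\text{ and }a=\tau(j-1-m,m), & c&\ \text{ iff }\ m\geq\Delta(j),\\
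r&\ \text{ iff }\ \tau(j,0)\in D_0.
\end{align*}
The formulas $\chi$ and $\alpha$ and the members of step pairs contain only $\land,\lor,\Box_i,\Box_C$. They can therefore be evaluated in $G$, and they keep their values in any model containing $G$ as a closed set.

\begin{lemma}\label{lem:grid}
$G\models\chi$, and $(0,0)$ refutes $\alpha$. For each step pair $(\f,\psi)$, if $(j,m)$ refutes $\psi$, then $(j+1,m)$ refutes $\f$.
\end{lemma}
\begin{proof}
The claim about $\alpha$ is immediate, and $o\lor c$ holds because $\Delta(j)\geq1$. If $(j,m)$ refutes $o$ and $p_a$ with $a\notin D_0$, then $\tau(j,0)=a$, so $r$ holds at all $(j,m')$. Suppose that $(j,m)$ refutes $q_a$ and that a $Q$-successor $(j,m')$ refutes $p_b$, where $\lambda(b)=\lambda(a)+1$. Then $m'\equiv m+1\pmod 3$, so $m'=m+1$. Hence $a=\tau(j-1-m,m)$ and $b=\tau(j-1-m,m+1)$, and $(a,b)$ is not a clash. This proves $G\models\chi$.

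For (S1), let $a=\tau(j-m,m)$. Then $(j+1,m)$ refutes $q_a$ and $p_{\tau(j+1-m,m)}$, and $(j+1,m+1)$ refutes $p_{\tau(j-m,m+1)}$. For (S2), $(j+1,0)$ refutes $o$, and $(j+1,\Delta(j+1))$ refutes $c$. For (S3), if $(j,m)$ refutes $\Box_Ec$, then $m+1\geq\Delta(j)$. If $\Delta(j)=1$, then $(j+1,m)$ refutes $r$. Otherwise $\Delta(j+1)=\Delta(j)-1\leq m$, so $(j+1,m)$ refutes $c$.
\end{proof}

Next we place the grid in a model for $\logic{R}$. We allow almost all triples, so that the associativity conditions always have witnesses. This is reminiscent of the use of flexible atoms in relation algebra \cite{Maddux}. All models constructed in the rest of this section are ordered by identity and have $Q_L=\emptyset$.

Let $S_0$ consist of distinct elements $\st l,\st g,\st h,\st y,\st z$ and $\st x_j,\st x_j^*$ for $j\in\N$. The map $*$ exchanges $\st x_j$ with $\st x^*_j$ and fixes the other elements. Define a fully symmetric ternary relation $T$ as follows. First, $T(\st l,s,t)$ holds iff $t=s^*$. Second, a triple without $\st l$ belongs to $T$ unless it is a permutation of one of
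\[
(\st g,\st h,s)\ \text{ with }s\notin\{\st y,\st x_0^*,\st x_1^*,\dots\},\qquad
(\st g,\st y,\st x_j^*),\qquad
(\st g,\st x_k,\st x_j^*)\ \text{ with }k\neq j+1.
\]
Let $Rstu$ hold iff $T(s,t,u^*)$, and let $L=\{\st l\}$. Writing $J=\{\st y,\st x_0,\st x_1,\dots\}$, we have
\begin{equation}\label{eq:products}
\st g\circ\st h=J,\qquad \st y\in\st g\circ\st y,\qquad
\text{and, for }s\in J,\quad \st x_j\in\st g\circ s\iff s=\st x_{j+1}.
\end{equation}

\begin{lemma}\label{lem:Rframe}
$S_0$ satisfies \eqref{eq:L} and all propositional conditions of Figure~\ref{fig} other than \textup{(M)}.
\end{lemma}
\begin{proof}
We have $\st l\circ s=\{s\}$, and $\circ$ is commutative. Conditions \eqref{eq:L}, (ER), (X), (DN) and (Cp) follow at once from the definitions.

Let $T_4(s,t,u,v)$ mean that $T(s,t,x)$ and $T(x^*,u,v)$ for some $x$. We show that $T_4$ is fully symmetric. If one argument is $\st l$, then $T_4$ holds iff $T$ holds of the other three. If no argument is $\st l$, then $T_4$ always holds. Indeed, if neither $\{s,t\}$ nor $\{u,v\}$ is $\{\st g,\st h\}$, take $x=\st z$. Otherwise we may assume $\{s,t\}=\{\st g,\st h\}$, since exchanging the two pairs only replaces $x$ by $x^*$. Then $x=\st y$ works unless $\{u,v\}=\{\st g,\st x_j^*\}$ for some $j$, in which case $x=\st x_{j+1}^*$ works.

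Now $v\in(s\circ t)\circ u$ iff $T_4(s,t,u,v^*)$. So a product of three states depends neither on their order nor on the bracketing. This gives (B), (CB) and (C). Finally, $T(s,s,s^*)$ holds for all $s$. This gives (Rd) and $s\in s\circ s$, and the latter yields (W) and (WB) by associativity.
\end{proof}

\begin{definition}
The model $M_\tau$ has states $S_0\times\N$. The relation $R$ and the map $*$ act as in $S_0$ within each \emph{layer} $S_0\times\{m\}$, and there are no other $R$-triples. We put $L=\{\st l\}\times\N$, and $Q_i$ relates $(s,m)$ to $(s,m')$ iff $m\sim_im'$. The state $(\st x_j,m)$ is identified with $(j,m)\in G$. The variable $d$ is true exactly on $J\times\N$, and $e$ exactly on $\{\st h\}\times\N$. The remaining variables keep their values on $G$ and are true outside $G$.
\end{definition}

We will repeatedly use the following observation.
\begin{itemize}
\item[$(\dagger)$] If (DN) holds, each $Q_i$ is a preorder, and $Q_ist$ implies $Q_it^*s^*$, then ($\Box$T), ($\Box$D), ($\Box$4) and ($\Box$5) hold.
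\end{itemize}
For ($\Box$D) take $x=s^*$, and for ($\Box$5) compose $Q_it^*s^*$ with $Q_is^*u$.

\begin{lemma}\label{lem:Mtau}
$M_\tau$ satisfies all conditions of Figure~\ref{fig} other than \textup{(M)}. Moreover, $\sem{\boxdot\chi}=J\times\N$, every $(\st g,m)$ satisfies $\boxdot\gamma$, and $(\st g,0)$ refutes $\beta$.
\end{lemma}
\begin{proof}
The propositional conditions hold layer by layer. For ($\Box$K), move an $R$-triple from layer $m$ to a layer $m'\sim_im$. Condition (Nec) is clear, and $(\dagger)$ gives the other modal conditions.

The formula $\chi$ holds on $G$ by Lemma~\ref{lem:grid}. It holds at $(\st y,m)$ because $d$, $o$ and all $q_a$ do. It fails outside $J\times\N$ because $d$ does. Hence $\sem{\boxdot\chi}=J\times\N$. Since $\sem{\boxdot e}=\{\st h\}\times\N$ and $\st g\circ\st h=J$, every $(\st g,m)$ satisfies $\boxdot e\to\chi$, and $(\st g,0)$ refutes $\beta$.

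It remains to check $\delta$ at $(\st g,m)$. Let $(\f,\psi)$ be a step pair, $t\in\st g\circ s$ and $(s,m)\models d\land\f$. If $t=\st x_j$, then $s=\st x_{j+1}$ by \eqref{eq:products}, and $(t,m)\models\psi$ by Lemma~\ref{lem:grid}. Otherwise $p_a$, $o$ and $c$ are true throughout $\{t\}\times\N$, so again $(t,m)\models\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{Upper bound.} The conditions defining $\LL$-models and $\logic{CL}$-models are first-order. Given a countermodel to $\f$, add predicates for the truth sets of the subformulas of $\f$, and take a countable elementary substructure. The predicates remain truth sets. For $\Box_C$ this is because, for each $\ell$, the existence of a $Q$-path of length $\ell$ ending outside a given predicate is first-order. The other clauses are first-order themselves. Hence $\f$ is invalid iff there are relations on a subset of $\N$ forming a countermodel together with its truth sets. The property required of these relations is arithmetical, so invalidity is $\Sigma^1_1$.

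For the lower bounds we give, in each case, a formula computable from $\mathcal D$ that is invalid iff $\mathcal D$ has a solution.

\medskip
\emph{Case} (a). Let $\vartheta:=\boxdot\gamma\to\beta$. If $\tau$ is a solution, then $\vartheta$ is not valid in $M_\tau$ by Lemma~\ref{lem:Mtau}. So $\vartheta\notin\Lc$, and $\Box_L\vartheta\notin\CLc$ by Lemma~\ref{lem:world}.

Conversely, $\Box_L\vartheta\notin\CLc$ implies $\vartheta\notin\Lc$, by taking $L=Q_L(W)$. If $\vartheta\notin\Lc$, some state of an $\LL$-model satisfies $\boxdot\gamma$ and refutes $\beta$. By (WB), Lemma~\ref{lem:extract2} applies to $Z=\sem{\boxdot\gamma}$.

\medskip
\emph{Case} (b), \emph{when $\LL$ contains} (B) \emph{or} (CB). We use $\Box_C\gamma\to\Box_C\beta$. If a possible world $w$ refutes this formula, put $Z=Q^+(w)$. Then $Z\models\gamma$ and $Z\not\models\beta$. Lemma~\ref{lem:closed} and either of (B), (CB) give
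\[Z\circ Y\subseteq(Z\circ Z)\circ Y\subseteq Z\circ(Z\circ Y)\]
for all $Y$. So Lemma~\ref{lem:extract2} applies.

Conversely, let $\tau$ be a solution. Extend $M_\tau$ by three states $\st n,w,w'$, which are fixed by $*$ and satisfy no variables, and redefine $L:=\{\st n\}$. Add $(\st n,\st n)$ and all pairs in $\{w,w'\}^2$ to each $Q_i$. Add to $R$ the triples
\[(\st n,s,s)\text{ for all states }s,\qquad(w,w,w),\qquad(w',w',w'),\]
and the triples $(w',(s,m),(t,m))$ with $t\in\st g\circ s$ and $m\in\N$. Thus $w'$ acts on layer $m$ as $(\st g,m)$ does.

Conditions \eqref{eq:L}, (DN), (Cp), (X), (Rd) and (Nec) are immediate, and $(\dagger)$ applies. We check ($\Box$K) for the new triples. For $(\st n,s,s)$, keep $\st n$ and move both copies of $s$. For $(w,w,w)$ and $(w',w',w')$, use one of these two triples. For the remaining triples, keep $w'$ and change the layer.

For (B) and (CB), suppose that $(s\circ t)\circ u$ is non-empty. There are three possibilities.
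\begin{itemize}
\item If $s=\st n$, then all three products in (B) and (CB) equal $t\circ u$.
\item If $s\neq\st n$ and $t$ is in layer $m$, then $u$ is in layer $m$, and $s$ is in layer $m$ or is $w'$. Both inclusions follow from those in $M_\tau$.
\item Otherwise $s=t\in\{w,w'\}$, and both inclusions say that $s\circ u\subseteq s\circ(s\circ u)$. This is trivial if $u=s$. If $u\neq s$, then $s=w'$ and $u$ is an old state, so it follows from (WB) in $M_\tau$.
\end{itemize}
We therefore have an $\LL$-model. Satisfaction at old states is unchanged. Since $d$ and $e$ are false at $w$ and $w'$, Lemma~\ref{lem:Mtau} shows that both states satisfy $\gamma$ and that $w'$ refutes $\beta$. As $Q^+(w)=\{w,w'\}$, the worldlike state $w$ refutes our formula. Apply Lemma~\ref{lem:world}.

\medskip
\emph{Case} (b), \emph{when $\LL$ omits} (B) \emph{and} (CB). The propositional conditions of $\LL$ are now among (DN), (Cp), (X), (Rd). We use $\Box_C(\delta\land\chi)\to\Box_C\alpha$. If a possible world $w$ refutes it, then by Lemma~\ref{lem:closed} the Extraction Lemma applies with $Z=X=Q^+(w)$.

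Conversely, let $\tau$ be a solution. Take the states $G\cup G^*\cup\{\st n,w\}$, where $G^*$ is a disjoint copy of $G$. The map $*$ exchanges the two copies and fixes $\st n$ and $w$, and $L=\{\st n\}$. Let $Q_i$ consist of the grid relation on $G$, its copy on $G^*$, the pair $(\st n,\st n)$, and all pairs in $(G^*\cup\{w\})\times(G\cup\{w\})$. Let $\rho$ consist of $(w,w)$, all pairs in $G^*\times G$, and all pairs
\[\big((j+1,m),(j,m)\big)\qquad\text{and}\qquad\big((j,m)^*,(j+1,m)^*\big).\]
Let $Rstu$ hold iff one of the following does:
\[s=\st n\text{ and }t=u;\qquad s=t=u=w;\qquad s\in G^*;\qquad s\in G\text{ and }\rho tu.\]
Conditions \eqref{eq:L}, (DN), (X) and (Nec) are clear, and $(\dagger)$ applies. Condition (Cp) holds because $\rho tu$ implies $\rho u^*t^*$, and (Rd) holds because $G^*\times G\subseteq\rho$.

For ($\Box$K), assume $Rstu$ and $Q_iuu'$. We need $s'\in Q_i(s)$ and $t'\in Q_i(t)$ with $Rs't'u'$. If $s=\st n$, take $s'=\st n$ and $t'=u'$. If $s\in G^*$, take $s'=s$ and $t'=t$. Otherwise $\rho tu$ holds and $Q_i(s)$ meets $G$, so it suffices to find $t'\in Q_i(t)$ with $\rho t'u'$. If $t\in G$ or $u'\in G^*$, then $t,u,u'$ lie in the same copy of the grid, and we move $t$ to the row of $u'$. In the remaining case $t\in G^*\cup\{w\}$ and $u'\in G\cup\{w\}$. Then $u'$ has a $\rho$-predecessor in $G\cup\{w\}\subseteq Q_i(t)$.

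Keep the valuation on $G$. Make every variable except $r$ true at $w$, and make all variables false on $G^*\cup\{\st n\}$. Then $w\models\chi$. For every step pair $(\f,\psi)$, the state $w$ satisfies $\psi$ or refutes $\f$. Since $d$ is false on $G^*$, Lemma~\ref{lem:grid} shows that $\delta\land\chi$ holds throughout $Q^+(w)=G\cup\{w\}$, while $(0,0)$ refutes $\alpha$. So the worldlike state $w$ refutes our formula, and Lemma~\ref{lem:world} applies.

\medskip
\emph{Case} (c). By \eqref{eq:L}, (C) and the monotonicity conditions on $R$,
\[s\circ t\subseteq(L\circ s)\circ t\subseteq(L\circ t)\circ s\subseteq t\circ s.\]
So $\circ$ is commutative, and by (C) it is also associative. With (DN) and (Cp), we get $Rstu$ iff $Ru^*st^*$. Consequently $\sem{\neg(\f\to\neg\psi)}=\sem\f\circ\sem\psi$. We use the formula $\Box_C\eta\to\Box_C(\boxdot\chi\to\alpha)$, where
\[\eta:=\boxdot\chi\to\big(\boxdot\chi\land\neg(\boxdot\delta\to\neg\boxdot\chi)\big).\]
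Suppose that a possible world $w$ refutes it. Put $U=Q^+(w)$, $Z=\sem{\boxdot\delta}$, $Y=\sem{\boxdot\chi}$ and $X=U\circ Y$. Then $X$ is closed, $X\not\models\alpha$ and $X\subseteq Y\cap(Z\circ Y)$. By Lemma~\ref{lem:closed},
\[X\subseteq(U\circ U)\circ Y=U\circ X\subseteq U\circ(Z\circ Y)=Z\circ X.\]
So the Extraction Lemma applies.

Conversely, let $\tau$ be a solution. Add to $M_\tau$ a state $w=w^*$ satisfying no variables, and the single triple $(w,w,w)$. Put $w$ in $L$, and let $Q_i(w)$ be the enlarged set $L$. The propositional conditions are preserved by this disjoint union. Conditions (Nec), ($\Box$T), ($\Box$D) and ($\Box$4) are clear, and ($\Box$K) holds for the new triple because $Rsss$ for all $s\in L$. The state $w$ satisfies $\eta$ since it refutes $d$. Each $(\st l,m)$ satisfies $\eta$ by Lemma~\ref{lem:Mtau}, since $J\subseteq\st g\circ J$ by \eqref{eq:products}. Finally, $(\st l,0)$ refutes $\boxdot\chi\to\alpha$. So the worldlike state $w$ refutes our formula, and Lemma~\ref{lem:world} applies.
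\end{proof}

\section{Axiomatization}\label{sec:ax}

We now consider agents who only aggregate their beliefs. The base system $\mathsf{BM.C}$ of \cite{SV} has the axioms
\begin{gather*}
p\to p,\quad (p\land q)\to p,\quad (p\land q)\to q,\quad p\to(p\lor q),\quad q\to(p\lor q),\\
((p\to q)\land(p\to r))\to(p\to(q\land r)),\quad((p\to r)\land(q\to r))\to((p\lor q)\to r),\\
(p\land(q\lor r))\to((p\land q)\lor(p\land r)),\quad(\Box p\land\Box q)\to\Box(p\land q),\\
\neg(p\land q)\to(\neg p\lor\neg q),\quad(\neg p\land\neg q)\to\neg(p\lor q).
\end{gather*}
Its rules are uniform substitution, modus ponens, adjunction and
\[\frac{\f'\to\f\qquad\psi\to\psi'}{(\f\to\psi)\to(\f'\to\psi')}\qquad\frac{\f\to\psi}{\neg\psi\to\neg\f}\qquad\frac{\f\to\psi}{\Box\f\to\Box\psi}.\]
Here $\Box$ ranges over $\Box_1,\dots,\Box_n,\Box_L$.

\begin{definition}\label{def:system}
The system $\mathsf L^c$ extends $\mathsf{BM.C}$ with the axioms and rules corresponding to $\LL$ in Figure~\ref{fig}, and with
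\[\text{(Fix)}\quad\Box_Cp\to\Box_E(p\land\Box_Cp),\qquad\qquad\text{(Ind)}\quad\frac{\f\to\Box_E(\f\land\psi)}{\f\to\Box_C\psi}.\]
The system $\mathsf{CL}^c$ is obtained from $\mathsf L^c$ by the recipe of \cite{SV}. It consists of
\begin{enumerate}[label=(\roman*)]
\item a finite axiomatization of classical propositional logic, with modus ponens and uniform substitution;
\item the axioms and rules of $\mathsf L^c$, with $\Box_L$ prefixed to every axiom, premise and conclusion;
\item the Bridge Rule: from $\Box_L(\f\to\psi)$ infer $\f\to\psi$.
\end{enumerate}
\end{definition}

For the rest of this section, assume that $\LL$ omits ($\Box$K) and (Nec), and that it contains (DN) if it contains any of (Rd), ($\Box$D), ($\Box$5). We write $\vdash$ for provability in $\mathsf L^c$.

A \emph{prime theory} is a set of formulas that is closed under conjunction and provable implication, and contains a disjunct of each of its disjunctions. The empty set and the set of all formulas both count. The \emph{canonical frame} has the set $S$ of prime theories as its states, ordered by inclusion, with
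\begin{align*}
L&=\{s\mid s\text{ contains all theorems of }\mathsf L^c\}, & s^*&=\{\f\mid\neg\f\notin s\},\\
Rstu&\iff\forall\f,\psi\,(\f\to\psi\in s\ \&\ \f\in t\To\psi\in u), & Q_ist&\iff\forall\f\,(\Box_i\f\in s\To\f\in t),
\end{align*}
and $Q_L$ defined like $Q_i$.

We use three standard facts \cite{Fuhrmann,RPMB}. The canonical frame is an $L$-frame satisfying $\LL$. The relation $\f\in s$ obeys the satisfaction clauses for $\land,\lor,\neg,\to,\Box_i,\Box_L$. Finally, $\vdash\f\to\psi$ whenever every prime theory containing $\f$ contains $\psi$. Their proofs use only the axioms and rules of $\mathsf{BM.C}$ and $\LL$, so the additional operator does not affect them.

To obtain the clause for $\Box_C$, we keep the propositional part of the canonical frame and enlarge only the epistemic relations. The idea of such a partial filtration comes from earlier work on substructural common knowledge \cite{PS,PST}. Here we must also preserve the introspection conditions and supply a classical world.

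\begin{definition}
Let $\Phi$ be a finite set of formulas closed under subformulas. For each $\f\in\Phi$, write $B=\Box_i\f$ and $U=\neg\Box_i\neg B$, and put the following pairs in $\Pi_i$:
\begin{itemize}
\item $(B,\f)$;
\item $(B,B)$, if $\LL$ contains ($\Box$4);
\item $(\Box_i\neg B,\neg B)$ and $(U,U)$, if $\LL$ contains ($\Box$5).
\end{itemize}
Let $P_ist$ hold iff $\xi\in s$ implies $\zeta\in t$ for all $(\xi,\zeta)\in\Pi_i$. Put $P=\bigcup_iP_i$.
\end{definition}

\begin{lemma}\label{lem:conditions}
Each $P_i$ contains $Q_i$, is closed downwards in its first argument and upwards in its second, and satisfies the modal conditions of $\LL$.
\end{lemma}
\begin{proof}
We have $\vdash\xi\to\Box_i\zeta$ for every $(\xi,\zeta)\in\Pi_i$, so $Q_i\subseteq P_i$. Hence ($\Box$T) and ($\Box$D) are inherited from $Q_i$. The closure properties are immediate.

For ($\Box$4), assume $P_ist$ and $P_itu$. If $B\in s$, then $B\in t$, so $B,\f\in u$. Suppose that ($\Box$5) is also present. If $U\in s$, then $U\in u$. If $\Box_i\neg B\in s$, then $\neg B\in t$, so $\Box_i\neg B\in t$ and $\neg B\in u$. Thus $P_isu$.

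For ($\Box$5), recall that (DN) is available. Contraposing the axiom gives $\vdash U\to B$. Also, the requirement that $(\Box_i\neg B,\neg B)$ imposes on a pair of states $(x,y)$ is equivalent to
\begin{equation}\label{eq:five}
B\in y^*\To U\in x^*.
\end{equation}
Assume $P_is^*u$ and $P_ist$. We show $P_it^*u$. If $t^*$ contains $B$ or $U$, then it contains $B$. By \eqref{eq:five} for $(s,t)$ we get $U\in s^*$, and so $B\in s^*$. Hence $u$ contains $\f$ and $U$, and also $B$ if ($\Box$4) is present. It remains to verify \eqref{eq:five} for $(t^*,u)$. If $B\in u^*$, then \eqref{eq:five} for $(s^*,u)$ gives $U\in s^{**}=s$. Hence $U\in t=t^{**}$.
\end{proof}

\begin{lemma}\label{lem:clauses}
If $\Box_i\f\in\Phi$, then $\Box_i\f\in s$ iff $\f\in t$ for all $t\in P_i(s)$. If $\Box_C\f\in\Phi$, then $\Box_C\f\in s$ iff $\f\in t$ for all $t\in P^+(s)$.
\end{lemma}
\begin{proof}
The first claim follows from $(\Box_i\f,\f)\in\Pi_i$ and $Q_i\subseteq P_i$.

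For the second, a theory containing $\Box_C\f$ contains $\Box_i\f$ and $\Box_i\Box_C\f$ by (Fix). So each of its $P$-successors contains $\f$ and $\Box_C\f$. Induction along paths gives the implication from left to right.

Conversely, suppose that every member of $A:=P^+(s)$ contains $\f$. The set $A$ is the union of the sets $P_i(x)$, for all agents $i$ and all $x\in A\cup\{s\}$. Each of these has the form $\{t\mid\Theta\subseteq t\}$, where $\Theta$ is a set of second components of pairs in $\Pi_i$. Only finitely many $\Theta$ occur. None of them is empty, since the empty theory omits $\f$ and so is not in $A$. Let $\theta$ be the disjunction of their conjunctions. Then $A=\{t\mid\theta\in t\}$.

Put $\theta':=\Box_E(\theta\land\f)$. For $x\in A\cup\{s\}$ we have $Q_i(x)\subseteq A$ for all $i$, so $\theta'\in x$. Therefore $\theta'\in s$ and $\vdash\theta\to\theta'$. Monotonicity gives $\vdash\theta'\to\Box_E(\theta'\land\f)$, and (Ind) gives $\vdash\theta'\to\Box_C\f$. Hence $\Box_C\f\in s$.
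\end{proof}

\begin{theorem}\label{thm:complete}
Let $\LL$ omit \textup{($\Box$K)} and \textup{(Nec)}, and let it contain \textup{(DN)} if it contains any of \textup{(Rd), ($\Box$D), ($\Box$5)}. Then the theorems of $\mathsf{CL}^c$ are exactly the members of $\CLc$.
\end{theorem}
\begin{proof}
\emph{Soundness.} The axioms and rules other than (Fix) and (Ind) are handled as in \cite[Lemma 5.2]{SV}. By \eqref{eq:L}, $\Box_L(\f\to\psi)$ is valid in a $\logic{CL}$-model iff $\sem\f\subseteq\sem\psi$. The required inclusion for (Fix) is immediate. For (Ind), if $\sem\f\subseteq\sem{\Box_E(\f\land\psi)}$, then $Q^+(\sem\f)\subseteq\sem{\f\land\psi}$ by induction along paths.

\emph{Completeness.} Let $\f_0$ be a non-theorem of $\mathsf{CL}^c$, and let $\Phi$ be its set of subformulas. By classical propositional reasoning, there is a classically maximal consistent set $\Gamma$ that contains all theorems of $\mathsf{CL}^c$ and omits $\f_0$. If $\vdash\f$, then $\mathsf{CL}^c$ proves $\Box_L\f$, by induction on proofs. If in addition $\f$ is an implication, then $\mathsf{CL}^c$ proves $\f$ by the Bridge Rule. Hence $\Gamma\in S$, $\Gamma^*=\Gamma$ and $Q_L(\Gamma)\subseteq L$.

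Add to the canonical frame a new state $w=w^*$, incomparable with all other states. Add the single triple $(w,w,w)$ to $R$, and put $w$ in $L$. This disjoint union preserves \eqref{eq:L} and all propositional conditions. Let $\pi$ send $w$ to $\Gamma$ and fix every other state. Define a model $N$ on the enlarged set by
\[Q_i^Nxy\iff P_i\,\pi(x)\,\pi(y),\qquad Q^N_L(x)=Q_L(\pi(x)),\qquad x\models p\iff p\in\pi(x).\]
The map $\pi$ is monotone, surjective and commutes with $*$. So $N$ is an $\LL$-model by Lemma~\ref{lem:conditions}, and $w$ is worldlike.

We show by induction that $x\models\f$ iff $\f\in\pi(x)$, for all $\f\in\Phi$. At old states the propositional cases are the canonical ones. At $w$ they hold because the connectives behave classically both at $w$ and in $\Gamma$. The case of $\Box_L$ is canonical. Finally, $\pi$ maps $Q_i^N(x)$ onto $P_i(\pi(x))$ and $(Q^N)^+(x)$ onto $P^+(\pi(x))$. So Lemma~\ref{lem:clauses} gives the cases of $\Box_i$ and $\Box_C$.

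Thus $w$ refutes $\f_0$, and $\f_0\notin\CLc$ by Lemma~\ref{lem:world}.
\end{proof}

Theorems~\ref{thm:hard} and~\ref{thm:complete} together prove Theorem~\ref{thm:main}.

\section{Conclusion}

For standard logics and at least two agents, common belief in a classical world is axiomatizable exactly when the agents are not assumed to satisfy ($\Box$K). The distinction between aggregating and combining beliefs, which disappears in classical modal logic, thus separates a finite proof system from $\Pi^1_1$-completeness. For standard logics with conjunctive syllogism, the obstacle is already present in the ordinary relational semantics. For $\logic{BM.R}$, it appears only when the agents are placed in a classical world.

Some non-standard selections are not covered by our theorems. Examples are those that combine (M) with ($\Box$K), and $\logic{RW.K}$ with ($\Box$5). We have also not determined the complexity of $\logic{TW.K}^c$ and $\logic{RW.K}^c$, where neither conjunctive syllogism nor a possible world is available. Finally, the $\Pi^1_1$ upper bound suggests looking for complete systems with an infinitary rule for common belief.

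\appendix
\section{Technical appendix}

\begin{proof}[Proof of Lemma~\ref{lem:world}]
We use the construction from the proof of \cite[Proposition 4.9]{SV}. Add to $M$ a new least state $0$, a new greatest state $1$, and a state $w_0$ incomparable with all old states. Put $0^*=1$, $1^*=0$ and $w_0^*=w_0$. Add to $R$ the triple $(w_0,w_0,w_0)$ and all triples $(0,s,t)$, $(s,0,t)$, $(s,t,1)$. Add to each $Q_i$ and to $Q_L$ the pair $(w_0,w_0)$ and all pairs $(0,s)$, $(s,1)$. Add also $\{w_0\}\times L$ to $Q_L$. Add $1$ to the value of every variable, and let $W=\{w_0\}$.

It is proved in \cite[Appendix]{SV} that the result is a $\logic{CL}$-model and that old states satisfy the same formulas as before. The verification of the frame conditions concerns one accessibility relation at a time, so it applies to several agents. The induction on formulas extends to $\Box_C$, because an old state acquires only the new $Q^+$-successor $1$, which satisfies every formula. Since $L\subseteq Q_L(w_0)$, this proves (i).

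For (ii), let $w$ be worldlike in $M$. The triples beginning with $w$ in the new model are $(w,w,w)$, $(w,0,t)$ and $(w,s,1)$. Hence $w$ is a possible world. Moreover, $Q_L(w)\subseteq L\cup\{1\}\subseteq Q_L(w_0)$. So adding $w$ to $W$ leaves $Q_L(W)$ unchanged, and yields a $\logic{CL}$-model in which $\f$ is not valid.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dec}]
Let $M$ be a $\logic{BM.R}$-model in which a state $x\in L$ refutes $\f_0$. We construct a countermodel whose size is bounded by a computable function of $\f_0$. This proves both claims.

Let $\Phi$ be the set of subformulas of $\f_0$, and let $k$ be the nesting depth of $\to$ in $\f_0$. The \emph{type} of a state is the set of members of $\Phi$ that it satisfies. A \emph{chain of rank} $m\leq k$ is a sequence $(s_0,t_1,s_1,\dots,t_m,s_m)$ with $Rs_{h-1}t_hs_h$ for $1\leq h\leq m$. Applying ($\Box$K) from right to left gives the following lifting property. If $Q_is_ms'$, then the chain is componentwise $Q_i$-related to a chain of rank $m$ ending in $s'$.

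The \emph{trace} of a chain is its sequence of types. We identify traces of rank $0$ with types, and write $\bar\sigma$ for the last type of a trace $\sigma$. On the finite set of traces, ordered by identity, we define the following structure.
\begin{itemize}
\item $R\sigma\theta\sigma'$ holds iff $\theta$ is a type and $\sigma'$ is the concatenation $\sigma\theta\theta'$ for some type $\theta'$.
\item $Q_i\sigma\sigma'$ holds iff $\sigma$ and $\sigma'$ are the traces of two chains of equal rank that are componentwise $Q_i$-related.
\item $Q_L\sigma\theta$ holds iff some state of type $\bar\sigma$ has a $Q_L$-successor of type $\theta$.
\item $\sigma^*$ is the type of $s^*$, for a chosen state $s$ of type $\bar\sigma$.
\item $\sigma\models p$ iff $p\in\bar\sigma$.
\end{itemize}
Condition ($\Box$K) holds. Indeed, if $Q_i$ relates $\sigma\theta\theta'$ to $\sigma_1\theta_1\theta_1'$, then the witnessing chains show $Q_i\sigma\sigma_1$ and $Q_i\theta\theta_1$.

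We claim that $\sigma\models\f$ iff $\f\in\bar\sigma$, whenever $\sigma$ has rank $m$ and $\f\in\Phi$ has implication depth at most $k-m$. The proof is by induction on $\f$. Variables, $\land$, $\lor$, $\neg$ and $\Box_L$ follow directly from the definitions.

For $\psi\to\psi'$ we have $m<k$. If this formula is in $\bar\sigma$, and $\sigma\theta\theta'$ is a trace with $\psi\in\theta$, then a chain with that trace shows $\psi'\in\theta'$. If it is not in $\bar\sigma$, then any chain with trace $\sigma$ can be extended by a counterexample to it. In both cases the induction hypothesis applies to $\psi$ at $\theta$ and to $\psi'$ at $\sigma\theta\theta'$.

For $\Box_i$ and $\Box_C$, note that each $Q_i$-step between traces is witnessed by a step between states of $M$. So along such a step $\Box_i\psi$ yields $\psi$, and $\Box_C\psi$ yields both $\psi$ and $\Box_C\psi$. Conversely, the lifting property turns a path witnessing the failure of one of these formulas at the last state of a chain into a path of traces. This proves the claim.

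It remains to supply the set $L$. Add three states $\st n,\top,\bot$, keeping the order discrete. Put $L=\{\st n\}$, $\st n^*=\bot^*=\top$ and $\top^*=\bot$. Add to $R$ the triple $(\bot,\top,\bot)$ and all triples $(\st n,s,s)$. Add the pairs $(\st n,\st n)$, $(\st n,\bot)$, $(\bot,\bot)$ and $(\top,\top)$ to each $Q_i$ and to $Q_L$. Make all variables true at $\top$ and false at $\st n$ and $\bot$. Conditions \eqref{eq:L} and ($\Box$K) hold, and satisfaction at traces is unchanged. By induction, $\top$ satisfies all formulas and $\bot$ satisfies none.

Consequently $\st n$ satisfies no variable, negation or boxed formula. If $x$ refutes an implication $\psi\to\psi'$ in $\Phi$, then some state of $M$ satisfies $\psi$ and refutes $\psi'$, because $x\in L$. Its type does the same, so $\st n$ refutes $\psi\to\psi'$. Now $\f_0$ is built by $\land$ and $\lor$ from formulas of these four kinds, and each of them that is true at $\st n$ is true at $x$. Hence $\st n$ refutes $\f_0$.
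\end{proof}

\end{document}
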